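# Can a Big Data Matrix Be Approximately Low Rank by Accident?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Udell and Townsend proved that matrices sampled from a smooth latent variable model can be approximated entrywise by matrices of logarithmic rank. We ask the converse question: what does the $\epsilon$-rank of a sample reveal about the model? We assume no smoothness, and we allow noise. If an $n\times n$ sample has $\epsilon$-rank at most $r$ with probability at least $1/n$, we show that the model has $r$ row features and $r$ column features that predict a new entry to within the same $\epsilon$, except with probability $\mathcal O(r^4\log^3 n/n)$. This characterizes the log-rank models, including the power of the logarithm. For bounded models, we give a convex formula that determines the expected $\epsilon$-rank at every sample size, up to logarithmic factors and a small change in $\epsilon$. As a consequence, every bounded matrix can be compressed, in all of its entries, at nearly the same ratio as a random submatrix.

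## 1. Introduction

A data matrix is usually a sample. Its rows are some of the possible customers or patients, and its columns are some of the possible movies or tests. Udell and Townsend [22] explained why such a matrix is often close to a low rank matrix. If its entries are a sufficiently smooth function of latent row and column variables, then rank $\mathcal O(\log(m+n))$ suffices to approximate every entry of an $m\times n$ sample.

An analyst faces the opposite problem. She observes that her sample is approximately low rank and wants to conclude something about the population. There is reason for doubt. Each new row and column brings its own free parameters, and the factors of a row may depend on all the columns that happened to be drawn. Different samples could therefore have unrelated approximations. Moreover, a small sample misses almost all of the entries that a global approximation must fit.

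Our first result concerns a finite population. We write $\operatorname{rank}_\epsilon(X)$ for the least rank of a matrix that differs from $X$ by at most $\epsilon$ in each entry.

**Theorem 1.0.** *Let $A\in[-1,1]^{N\times N}$, $0\le\epsilon\le1$, and $0<\tau,\kappa<1$. Form $X$ by drawing $n\le N$ row indices and $n$ column indices independently and uniformly. With probability at least $1-\kappa$,*
$$
\frac{\operatorname{rank}_{\epsilon+\tau}(A)}{N}\le \frac{C}{\tau^3}\,\theta\log\Big(2+\frac1\theta\Big),
\qquad\text{where }\ \theta=\frac{\operatorname{rank}_\epsilon(X)+\log(2/\kappa)}{n}.
$$

So a sample whose size does not depend on $N$ can certify a compression of all $N^2$ entries. For comparison, if $A$ were tiled by $n\times n$ blocks of $\epsilon$-rank $r$, adding their approximations would give rank $(N/n)^2r$. The theorem gives about $(N/n)r$.

The dependence on $\theta$ is optimal up to the logarithm, as one sees by taking $\theta N$ rows of a Hadamard matrix and padding with zeros. The statement is false for exact rank: a $\sqrt N\times\sqrt N$ sample of the identity has one nonzero entry on average.

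The rest of the paper proves precise forms of one principle:

> *"Low rank samples come from low rank populations."*

Theorem 4.1 extends the factors of a sample to the population with no loss in rank or tolerance, and Corollary 4.2 deduces which models are of log-rank. Theorem 5.2 covers every growth rate, from constant to linear, and implies Theorem 1.0. Corollary 5.5 locates the tolerance at which a noisy model stops being compressible.

The first argument rests on Helly's theorem, and the second on Grothendieck's inequality and duality. Neither makes the factors interpretable, and the warning in [22] against reading meaning into them stands. What we show is that there are factors that remain valid for rows and columns that were never observed.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $C,c>0$ are absolute constants that may change from line to line. All probability spaces are standard and all functions are measurable.

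## 2. Background material

### 2.1. Models and their rank

A *model* consists of three independent random variables $\alpha,\beta,\xi$ and a real function $f(\alpha,\beta,\xi)$. From independent copies of these variables we form the array
$$
X_{ij}=f(\alpha_i,\beta_j,\xi_{ij}),\qquad i,j\ge1,
$$
and we let $X^{(m\times n)}$ be its leading $m\times n$ block. The latent variable models of [22] are those in which $f$ is continuous and the noise $\xi$ is absent. By Aldous's theorem [2], every array that is exchangeable in its rows and columns is a mixture of models.

Following [22], a model is of *log-rank* if there is a $k$ such that, for each $\epsilon>0$, almost surely $\operatorname{rank}_\epsilon(X^{(m\times n)})=\mathcal O(\log^k(m+n))$. We compare this with a quantity that involves no sampling.

**Definition 2.1.** The *population rank* $\operatorname{rank}_{\epsilon,\delta}(f)$ is the least $r$ for which there are features $u(\alpha),v(\beta)\in\mathbb R^r$ with
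$$
\mathbb P\big(|f(\alpha,\beta,\xi)-u(\alpha)^Tv(\beta)|>\epsilon\big)\le\delta .
$$

We often use two elementary facts. Passing to a submatrix cannot increase the $\epsilon$-rank. If the rows, or the columns, are split into groups, then the $\epsilon$-rank is at most the sum of the $\epsilon$-ranks of the groups.

### 2.2. The factorization norm

For $Z\in\mathbb R^{m\times n}$, let $\gamma_2(Z)$ be the least value of $\max_{i,j}\|u_i\|\|v_j\|$ over all factorizations $Z_{ij}=u_i^Tv_j$. This is a norm. It is at most the largest length of a row of $Z$, and also at most the largest length of a column. Let $\|W\|_{\infty\to1}$ be the maximum of $s^TWt$ over sign vectors $s,t$. John's theorem and Grothendieck's inequality give, respectively (see [18]),
$$
\gamma_2(Z)\le\sqrt{\operatorname{rank}Z}\,\|Z\|_{\max},\qquad \sum_{i,j}Z_{ij}W_{ij}\le2\gamma_2(Z)\|W\|_{\infty\to1}. \tag{2.1}
$$
In the other direction, we use the bipartite Johnson–Lindenstrauss theorem.

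**Lemma 2.2** (Alon and Klartag [5]). *If $Z\in\mathbb R^{m\times n}$, $\gamma_2(Z)\le\gamma$, and $0<\tau<\gamma$, then*
$$
\operatorname{rank}_\tau(Z)\le C\,\frac{\gamma^2}{\tau^2}\log\Big(2+\frac{(m+n)\tau^2}{\gamma^2}\Big).
$$

### 2.3. The $\epsilon$-rank is rarely far below its mean

**Lemma 2.3.** *Let $X=X^{(m\times n)}$. If $\mathbb P(\operatorname{rank}_\epsilon(X)\le r)\ge\kappa>0$, then $\mathbb E\operatorname{rank}_\epsilon(X)\le4r+6\log_2(2/\kappa)$.*

*Proof.* For a subset $S$ of a product probability space, let $d_S(x)$ be the minimum over $x',x''\in S$ of the number of $i$ with $x_i\notin\{x_i',x_i''\}$. Talagrand [21, Thm. 3.1.1] proved that $\mathbb E\,2^{d_S}\le\mathbb P(S)^{-2}$. Hence $\mathbb E\,d_S\le2L$ whenever $\mathbb P(S)\ge\kappa/2$, where $L=\log_2(2/\kappa)$.

Write $b=(\beta_1,\dots,\beta_n)$ and $F(b)=\mathbb E[\operatorname{rank}_\epsilon(X)\mid b]$. The set $S$ of those $b$ with $\mathbb P(\operatorname{rank}_\epsilon(X)\le r\mid b)\ge\kappa/2$ has probability at least $\kappa/2$. Given $b$, the rows of $X$ are independent. If all but $d$ rows of a matrix come from two matrices of $\epsilon$-rank at most $r$, then its $\epsilon$-rank is at most $2r+d$. Talagrand's inequality for the rows therefore gives $F\le2r+2L$ on $S$.

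For arbitrary $b$, split the columns into those that agree with $b'\in S$, those that agree with $b''\in S$, and $d_S(b)$ others. The conditional law of each group depends only on its own latent variables. Thus $F(b)\le F(b')+F(b'')+d_S(b)$, and we take expectations. ∎

### 2.4. The cut norm of a sample

For a square integrable function $w(\alpha,\beta,\xi)$, define
$$
\|w\|_\square=\sup_{|s|,|t|\le1}\mathbb E[s(\alpha)t(\beta)w],\qquad
\|w\|_\alpha=\mathbb E\sqrt{\mathbb E[w^2\mid\alpha]},\qquad
\|w\|_\beta=\mathbb E\sqrt{\mathbb E[w^2\mid\beta]}.
$$
The next estimate is due to Rudelson and Vershynin [19] for random submatrices of a fixed matrix. We include a proof that allows noise.

**Lemma 2.4.** *The $m\times n$ matrix $W_{ij}=w(\alpha_i,\beta_j,\xi_{ij})$ satisfies*
$$
\frac{\mathbb E\|W\|_{\infty\to1}}{mn}\le\|w\|_\square+\frac{3\|w\|_\alpha}{\sqrt n}+\frac{3\|w\|_\beta}{\sqrt m}.
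$$

*Proof.* For independent processes $Z_j(s)$ and independent random signs $\sigma_j$, symmetrization and contraction [16, Chs. 4 and 6] give
$$
\mathbb E\sup_s\sum_j|Z_j(s)|\le\sup_s\sum_j\mathbb E|Z_j(s)|+2\,\mathbb E\sup_s\sum_j\sigma_jZ_j(s). \tag{2.2}
$$
Condition on the $\alpha_i$, and apply (2.2) to $Z_j(s)=\sum_is_iW_{ij}$ with $s\in\{\pm1\}^m$. After averaging over the $\alpha_i$, the last term is $2\,\mathbb E\sum_i|\sum_j\sigma_jW_{ij}|\le2m\sqrt n\,\|w\|_\alpha$.

Let $\bar w=\mathbb E[w\mid\alpha,\beta]$. Since the noise variables are independent, the first term is at most $n$ times
$$
\mathbb E_\beta\Big(\sum_i\mathbb E_\xi\, w(\alpha_i,\beta,\xi)^2\Big)^{1/2}+\max_s\mathbb E_\beta\Big|\sum_is_i\bar w(\alpha_i,\beta)\Big| .
$$
The first summand has mean at most $\sqrt m\,\|w\|_\beta$. The second equals $\sup_{|t|\le1}\sum_i|\mathbb E_\beta[t(\beta)\bar w(\alpha_i,\beta)]|$. By (2.2), now applied to the rows, its mean is at most
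$$
m\|w\|_\square+2\,\mathbb E\Big|\sum_i\sigma_i\bar w(\alpha_i,\beta)\Big|\le m\|w\|_\square+2\sqrt m\,\|w\|_\beta .
$$
Adding these bounds proves the lemma. ∎

## 3. Related work

### 3.1. Bounds on $\epsilon$-rank

Alon [3] showed that the identity has logarithmic $\epsilon$-rank for fixed $0<\epsilon<1/2$, and Alon, Lee, Shraibman, and Vempala [6] studied the $\epsilon$-rank of general matrices. Budzinskiy [10] observed that the constants in [22] depend on the latent dimension, and identified classes of functions for which they do not. The conditions on the model in [10, 22] are sufficient for log-rank. Ours is also necessary.

Lee and Shraibman [17] showed that an approximate version of $\gamma_2$ determines the approximate rank of a given sign matrix up to a polynomial and logarithmic factors. We use this connection on each sample. The new step in Theorem 5.2 is to replace the unrelated factorizations of different samples by one decomposition of $f$.

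### 3.2. Inference from samples

Srebro, Alon, and Jaakkola [20] counted sign patterns of polynomials to bound the error of a low rank fit on unobserved entries, and Chatterjee [11] estimated latent variable matrices in mean square. In those settings the rows and columns are fixed. Here both the row and the column are new.

Exact rank can be tested on small submatrices [7, 15], with conclusions that hold after a fraction of the entries is changed. There are also sampling theorems for dense constraint satisfaction problems over finite alphabets [1, 4, 8, 14]. After discretizing the factors, these lead to a weaker form of Theorem 4.1, with bounded $f$, a larger tolerance, and a slower rate in $n$. We borrow from Goldreich, Goldwasser, and Ron [14] the idea of letting a few rows decide the labels of all the columns. The counting argument in Lemma 4.3 comes from randomized linear programming; see Gärtner and Welzl [12].

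## 4. The factors of a sample extend to the population

Our first main theorem makes no assumption on the model. In particular, $f$ may be unbounded and $\epsilon$ may be arbitrarily small.

**Theorem 4.1.** *Let $f$ be a model, let $\epsilon\ge0$, and let $r\ge1$ and $n\ge2$ be integers. If $\mathbb P(\operatorname{rank}_\epsilon(X^{(n\times n)})\le r)\ge1/n$, then*
$$
\operatorname{rank}_{\epsilon,\delta}(f)\le r\qquad\text{for }\ \delta=\frac{Cr^4\log^3n}{n}.
$$

The power of $n$ cannot be improved. Suppose that a fraction $\theta$ of the rows consists of independent random signs and the other rows vanish. The sample has expected rank at most $\theta n$. Yet for $\epsilon<1$, features of any dimension miss an entry with probability at least $\theta/2$.

**Corollary 4.2.** *For any model and any $\epsilon,k\ge0$, the following are equivalent:*

1. *Almost surely, $\operatorname{rank}_\epsilon(X^{(m\times n)})=\mathcal O(\log^k(m+n))$.*
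2. *As $\delta\to0$, $\operatorname{rank}_{\epsilon,\delta}(f)=\mathcal O(\log^k(1/\delta))$.*

The proof of the theorem has two stages. We first construct features for new columns from the factors of the sampled rows. We then construct features for new rows from those column features. Each stage solves a system of linear inequalities, and uses the same two lemmas.

The first lemma turns a bound on infeasibility into a prediction rule. A *slab* is a set $\{y\in\mathbb R^r:|x-b^Ty|\le\epsilon\}$, where $b=0$ is allowed.

**Lemma 4.3** (Prediction). *Let $K_1,\dots,K_{h+1}$ be exchangeable random slabs in $\mathbb R^r$, with $h\ge2$. Suppose that $a\ge1/h$ and*
$$
\mathbb P(K_1\cap\dots\cap K_t=\emptyset)\le at,\qquad1\le t\le h+1.
$$
*Then there is a point $y$, determined by $K_1,\dots,K_h$, with $\mathbb P(y\notin K_{h+1})\le Car\log h$.*

*Proof.* For a set $S$ of indices, let $y(S)$ be the point of least norm in $\bigcap_{s\in S}K_s$, or the symbol $\emptyset$ if the intersection is empty. This is a semialgebraic, hence measurable, function of the parameters of the slabs. Call $s\in S$ *essential* if $y(S\setminus\{s\})\ne y(S)$.

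At most $r+1$ indices are essential. To see this, let $D$ be the open ball of radius $\|y(S)\|$ about the origin, or $\mathbb R^r$ if $y(S)=\emptyset$. The slabs have no common point in $D$. By Helly's theorem, some $r+1$ or fewer of them already have no common point in $D$. Deleting any other slab leaves $y(S)$ unchanged.

Let $T$ be the largest power of two with $T\le h$. Set $y=y(\{1,\dots,t\})$ for the largest $t\in\{1,2,4,\dots,T\}$ for which this is a point. If $K_1$ is empty, which has probability at most $a$, set $y=0$.

Suppose that $t<T$ is selected and $y\notin K_{h+1}$. Then $h+1$ is essential in $S=\{1,\dots,t,h+1\}$, and
$$
K_1\cap\dots\cap K_{2t}\cap K_{h+1}=\emptyset .
$$
The displayed event has probability at most $a(2t+1)$, and it is invariant under permutations of $S$. By exchangeability, this case has probability at most
$$
\frac{r+1}{t+1}\,a(2t+1)\le2a(r+1).
$$
Likewise, the probability that $T$ is selected and $y\notin K_{h+1}$ is at most $(r+1)/(T+1)\le2a(r+1)$. Summing over $t$ gives the result. ∎

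The second lemma shows that infeasibility can be estimated from a sample, even when the coefficients depend on that sample. For $B\in\mathbb R^{t\times r}$, let
$$
F_B=\{x\in\mathbb R^t:\|x-By\|_{\max}>\epsilon\text{ for every }y\in\mathbb R^r\}.
$$

**Lemma 4.4** (Uniform estimation). *Let $n\ge4$, $1\le t,r\le n$, and $n/2\le k\le n$. Let $x_1,\dots,x_k\in\mathbb R^t$ be independent with law $P$. With probability at least $1-n^{-4}$,*
$$
P(F_B)\le\frac2k\,\#\{i:x_i\in F_B\}+\frac{Ctr^2\log n}{n}\qquad\text{for all }B\in\mathbb R^{t\times r}. \tag{4.1}
$$

*Proof.* Let $\Pi$ be the largest number of subsets that the sets $F_B$ cut out of $2k$ points. The relative deviation inequality of Vapnik and Chervonenkis [9, Thm. 5.1] gives (4.1) with last term $4\log(4n^4\Pi)/k$. It remains to bound $\Pi$.

Write $\|x-By\|_{\max}\le\epsilon$ as a system $My\le z$ of $2t$ inequalities. By Farkas's lemma, the system is infeasible exactly when some minimal dependent set of rows of $M$ has a positive dependency $\lambda$ with $\lambda^Tz<0$. By Cramer's rule, this is decided by the signs of the minors of $[M\ z]$. There are at most $(2t+1)^{r+1}$ minors. For fixed $x$, each is a polynomial of degree at most $r$ in the $tr$ entries of $B$.

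Warren's theorem [23], in the form given in [13], says that $q\ge\ell$ polynomials of degree at most $r$ in $\ell$ variables have at most $(8erq/\ell)^\ell$ sign vectors in $\{-,0,+\}^q$. Taking $q=2k(2t+1)^{r+1}$ and $\ell=tr$ gives $\log\Pi\le Ctr^2\log n$. ∎

*Proof of Theorem 4.1.* We may assume that $n\ge4$ and $r\le n$, since otherwise $\delta\ge1$. Put $h=\lfloor n/2\rfloor$. Independently of the sample, draw a uniform permutation $\pi$ of $\{1,\dots,n\}$ and independent copies $\omega_s=(\beta_s',\xi_s')$ of $(\beta,\xi)$ for $1\le s\le h+1$. For each $t\le h+1$, consider two lists of vectors in $\mathbb R^t$:

- (a) the vectors $(X_{\pi(s),j})_{s\le t}$, for $1\le j\le n$;
- (b) the vectors $(f(\alpha_{\pi(i)},\omega_s))_{s\le t}$, for $h<i\le n$.

List (a) is independent and identically distributed given $\pi$ and the $\alpha_i$. The same holds for list (b) given $\pi$ and the $\omega_s$. So, with probability at least $1-2n^{-3}$, all the lists satisfy (4.1) with respect to these conditional laws.

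Call a sample *typical* if, given that sample, all the lists satisfy (4.1) with probability at least $1-1/n$ over $\pi$ and $\omega$. By Markov's inequality, a sample fails to be typical with probability at most $2n^{-2}<1/n$. Hence some typical sample has $\epsilon$-rank at most $r$. Fix this sample, together with $u_i,v_j\in\mathbb R^r$ such that $|X_{ij}-u_i^Tv_j|\le\epsilon$ for all $i,j\le n$. All probabilities below refer to the remaining randomness.

*New columns.* Draw a fresh $\beta$ and fresh noise variables $\zeta_1,\dots,\zeta_n$. The slabs
$$
K_s=\{y:|f(\alpha_{\pi(s)},\beta,\zeta_s)-u_{\pi(s)}^Ty|\le\epsilon\},\qquad1\le s\le n,
$$
are exchangeable. Let $B$ have rows $u_{\pi(1)}^T,\dots,u_{\pi(t)}^T$. No vector of list (a) lies in $F_B$, because $v_j$ is feasible for the $j$th vector. So (4.1) gives
$$
\mathbb P(K_1\cap\dots\cap K_t=\emptyset)\le\frac{Ctr^2\log n}{n}+\frac1n\le at,
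$$
where $a=Cr^2\log n/n$ and the constant is chosen so that $a\ge1/h$.

Lemma 4.3 supplies a point, which we call $v(\beta)$. The function $v$ depends only on $\pi(1),\dots,\pi(h)$ and $\zeta_1,\dots,\zeta_h$. By symmetry, $v(\beta)$ misses each $K_i$ with $i>h$ with probability at most $\delta_1=Car\log n$. Replacing $(\beta,\zeta_i)$ by the identically distributed pair $\omega_s$, we obtain
$$
\mathbb P\big(|f(\alpha_{\pi(i)},\omega_s)-u_{\pi(i)}^Tv(\beta_s')|>\epsilon\big)\le\delta_1,\qquad i>h,\quad s\le h+1. \tag{4.2}
$$

*New rows.* Draw a fresh $\alpha$. The slabs
$$
K_s'=\{y:|f(\alpha,\omega_s)-y^Tv(\beta_s')|\le\epsilon\},\qquad1\le s\le h+1,
$$
are exchangeable. Now let $B$ have rows $v(\beta_1')^T,\dots,v(\beta_t')^T$. By (4.2), each vector of list (b) lies in $F_B$ with probability at most $t\delta_1$. Since (4.1) holds for all $B$ at once,
$$
\mathbb P(K_1'\cap\dots\cap K_t'=\emptyset)\le(2\delta_1+a)t .
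$$
Lemma 4.3 supplies a point $u(\alpha)$ with
$$
\mathbb P\big(|f(\alpha,\omega_{h+1})-u(\alpha)^Tv(\beta_{h+1}')|>\epsilon\big)\le C(2\delta_1+a)r\log n\le\frac{Cr^4\log^3n}{n}.
$$
The functions $u$ and $v$ are determined by $\pi$, $\zeta_1,\dots,\zeta_h$, and $\omega_1,\dots,\omega_h$. These variables are independent of $(\alpha,\omega_{h+1})$. By Fubini's theorem, we can fix their values so that the last bound still holds. ∎

*Proof of Corollary 4.2.* Under the first condition, there is a constant $K\ge1$ such that $\operatorname{rank}_\epsilon(X^{(n\times n)})\le K\log^kn$ for all $n\ge2$ with probability at least $1/2$. For small $\delta$, apply Theorem 4.1 with $n=\lceil\delta^{-2}\rceil$ and $r=\lceil K\log^kn\rceil$. The error probability is at most $n^{-1/2}\le\delta$, which gives the second condition.

Conversely, use the features for $\delta=(m+n)^{-5}$. They approximate every entry of $X^{(m\times n)}$ except with probability at most $(m+n)^{-3}$. This is summable over $m$ and $n$, so the Borel–Cantelli lemma applies. ∎

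### 4.1. Symmetric latent variable models

A symmetric model, such as a graphon, generates the matrices $S^{(n)}=(f(\alpha_i,\alpha_j))_{i,j\le n}$. We define its population rank by taking $\beta$ to be an independent copy of $\alpha$.

**Corollary 4.5.** *A symmetric model with $|f|\le1$ is of log-rank if and only if there is a $k$ such that $\operatorname{rank}_{\epsilon,\delta}(f)=\mathcal O(\log^k(1/\delta))$ for each $\epsilon>0$.*

*Proof.* An off-diagonal block of $S^{(2n)}$ has the law of $X^{(n\times n)}$, so necessity follows as in Corollary 4.2.

For sufficiency, let $\epsilon\le1$ and take the features for tolerance $\epsilon/2$ and $\delta=n^{-4}$. Almost surely, for all large $n$, they give a matrix $Y$ of rank at most $r=\mathcal O(\log^kn)$ that is within $\epsilon/2$ of $S^{(n)}$ off the diagonal. At most $r$ indices have $|Y_{ii}|>2r$, since $r+1$ of them would give a strictly diagonally dominant submatrix. Store those rows and columns exactly. The remaining diagonal error has factorization norm at most $2r+1$. By Lemma 2.2, correcting it to within $\epsilon/2$ costs rank $\mathcal O((r+1)^2\epsilon^{-2}\log n)$. ∎

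## 5. A convex problem determines the $\epsilon$-rank of any bounded model

Theorem 4.1 is informative only when $r$ is below about $n^{1/4}$. Larger ranks have a second source: a matrix of rank about $r$ can absorb about $r$ bounded errors in each row, or in each column. The following definition accounts for both sources.

**Definition 5.1.** Let $|f|\le1$. A number $\rho\ge1$ is *admissible* at size $m\times n$ and tolerance $\epsilon$ if
$$
f=u(\alpha)^Tv(\beta)+h_1+h_2+e,
$$
where $u,v$ take values in a Euclidean space of any finite dimension, $h_1,h_2,e$ are functions of $(\alpha,\beta,\xi)$, and almost surely
$$
\|u\|\le1,\qquad\|v\|^2\le\rho,\qquad n\,\mathbb E[h_1^2\mid\alpha]\le\rho,\qquad m\,\mathbb E[h_2^2\mid\beta]\le\rho,\qquad|e|\le\epsilon .
$$
We write $\rho_{m,n}(\epsilon)$ for the infimum of the admissible numbers.

The first term is a bounded inner product model, the simplest of the nice models in [22]. The term $h_1$ is small in each row, and $h_2$ is small in each column. For fixed $\rho$, each of the four terms ranges over a convex set. Taking $h_1=f$ or $h_2=f$ shows that $\rho_{m,n}(\epsilon)\le\min(m,n)$.

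**Theorem 5.2.** *Let $f$ be a model with $|f|\le1$, and let $0\le\epsilon\le1$ and $0<\tau\le1$. For all $m,n\ge1$,*
$$
\rho_{m,n}(\epsilon+\tau)\le\frac C\tau\Big(1+\mathbb E\operatorname{rank}_\epsilon(X^{(m\times n)})\Big), \tag{5.1}
$$
$$
\mathbb E\operatorname{rank}_{\epsilon+\tau}(X^{(m\times n)})\le\frac C{\tau^2}\,\rho_{m,n}(\epsilon)\log^2\Big(3+\frac{m+n}{\rho_{m,n}(\epsilon)}\Big). \tag{5.2}
$$

To prove (5.1), we show that no linear functional separates $f$ from the functions that have such a decomposition. This produces the decomposition up to a small error in mean square, which the next lemma removes.

**Lemma 5.3.** *Let $|f|\le1$. Suppose that $f-z$ has a decomposition satisfying the bounds of Definition 5.1, and that $\mathbb Ez^2\le\rho^2/(mn)$. Then $4\rho$ is admissible for $f$.*

*Proof.* By Markov's inequality, the set $S$ of those $\alpha$ with $n\,\mathbb E[z^2\mid\alpha]>\rho$ has probability at most $\rho/m$. For $\alpha\notin S$, add $z$ to $h_1$. For $\alpha\in S$, set $u=0$, $h_1=e=0$, and $h_2=f$. The new terms satisfy $n\,\mathbb E[h_1^2\mid\alpha]\le4\rho$ and $m\,\mathbb E[h_2^2\mid\beta]\le2\rho$. ∎

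*Proof of (5.1).* Let $X=X^{(m\times n)}$ and $r=\tau^{-1}\mathbb E\operatorname{rank}_\epsilon(X)$, so that $\mathbb P(\operatorname{rank}_\epsilon(X)>r)\le\tau$. Let $G$ be the event that $\operatorname{rank}_\epsilon(X)\le r+2$. If $G$ fails, then the submatrix without row $i$ and column $j$ has $\epsilon$-rank greater than $r$. That submatrix is independent of $(\alpha_i,\beta_j,\xi_{ij})$. Therefore
$$
\mathbb P(G^c\mid\alpha_i,\beta_j,\xi_{ij})\le\tau . \tag{5.3}
$$

Take any square integrable $w$, and form $W$ as in Lemma 2.4 from the same variables as $X$. On $G$, there is a matrix $Y$ of rank at most $r+2$ with $\|X-Y\|_{\max}\le\epsilon$, and so $\|Y\|_{\max}\le2$. Put $b=4\sqrt{r+2}$. Using (2.1) on $G$ and $|X_{ij}|\le1$ on $G^c$, we find that for every sample
$$
\sum_{i,j}X_{ij}W_{ij}\le b\|W\|_{\infty\to1}+(\epsilon+\mathbf 1_{G^c})\sum_{i,j}|W_{ij}| .
$$
Take expectations and divide by $mn$. Lemma 2.4 and (5.3) give
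$$
\mathbb E[fw]\le b\|w\|_\square+\frac{3b}{\sqrt n}\|w\|_\alpha+\frac{3b}{\sqrt m}\|w\|_\beta+(\epsilon+\tau)\mathbb E|w| . \tag{5.4}
$$
The four terms on the right are the support functions of four convex subsets of $L^2$:

- the convex hull of the products $b\,s(\alpha)t(\beta)$ with $|s|,|t|\le1$;
- the functions $h_1$ with $n\,\mathbb E[h_1^2\mid\alpha]\le9b^2$;
- the functions $h_2$ with $m\,\mathbb E[h_2^2\mid\beta]\le9b^2$;
- the functions $e$ with $|e|\le\epsilon+\tau$.

Since (5.4) holds for every $w$, the Hahn–Banach theorem places $f$ in the $L^2$ closure of the sum of these sets. A convex combination $b\sum_l\lambda_ls_lt_l$ equals $u^Tv$ for $u=(\sqrt{\lambda_l}\,s_l)_l$ and $v=b(\sqrt{\lambda_l}\,t_l)_l$, and these satisfy $\|u\|\le1$ and $\|v\|\le b$. By Lemma 5.3, the number $36b^2=576(r+2)$ is admissible at tolerance $\epsilon+\tau$. ∎

*Proof of (5.2).* Let $\rho$ be admissible. The function $h=h_1+h_2$ satisfies $|h|\le1+\sqrt\rho+\epsilon\le3\sqrt\rho$. Replace $h_1$ by $h\mathbf 1_{\{|h_1|\ge|h_2|\}}$ and $h_2$ by the rest of $h$. Each term at most doubles in absolute value, and each is now bounded by $3\sqrt\rho$.

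Put $\lambda=\log(3+(m+n)/\rho)\ge1$ and $L_i=\sum_jh_1(\alpha_i,\beta_j,\xi_{ij})^2$. Given $\alpha_i$, this is a sum of independent variables in $[0,9\rho]$, with total mean at most $4\rho$. Since $\exp(x)\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(L_i/(9\rho))\le\exp(1)$. Hence
$$
\mathbb P(L_i>18\rho\lambda)\le\exp(1-2\lambda)\le\frac\rho{m+n}.
$$
The same bound holds for the column sums of $h_2^2$. Store exactly the rows and columns whose sums exceed $18\rho\lambda$. Their expected number is at most $\rho$.

On the remaining submatrix, the sample of $u^Tv+h_1+h_2$ is within $\epsilon$ of $X^{(m\times n)}$. Its factorization norm is at most
$$
\sqrt\rho+2\sqrt{18\rho\lambda}\le10\sqrt{\rho\lambda}.
$$
By Lemma 2.2, its $\tau$-rank is at most $C\rho\lambda^2/\tau^2$. Finally, let $\rho$ decrease to $\rho_{m,n}(\epsilon)$. ∎

**Remark.** At least one logarithm is needed in (5.2). Let $f=\mathbf 1_{\{\alpha=\beta\}}$, with $\alpha$ and $\beta$ uniform on $n$ points. Then $\rho_{n,n}(0)=1$. With probability bounded away from zero, the sample contains an identity matrix of order at least $cn$, whose $1/3$-rank is of order $\log n$ [3].

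### 5.1. From a subsample to the whole matrix

*Proof of Theorem 1.0.* Regard $A$ as a model without noise, in which $\alpha$ and $\beta$ are uniform indices. By Lemma 2.3, with probability at least $1-\kappa$,
$$
\mathbb E\operatorname{rank}_\epsilon(X)\le4\operatorname{rank}_\epsilon(X)+6\log_2(2/\kappa).
$$
On this event, (5.1) shows that $\rho=C\theta n/\tau$ is admissible at size $n\times n$ and tolerance $\epsilon+\tau/2$.

Each pair of indices has positive probability, so the decomposition holds at every entry of $A$. The rows of $h_1$ and the columns of $h_2$ have squared length at most $\rho N/n$. Thus $A$ is within $\epsilon+\tau/2$ of a matrix whose factorization norm is at most $3\sqrt{\rho N/n}$. Apply Lemma 2.2 to that matrix with tolerance $\tau/2$. ∎

Theorem 5.2 also complements Theorem 4.1. At the cost of a logarithm in the rank and a slightly larger tolerance, the error probability drops to order $r/n$. The example after Theorem 4.1 shows that this order is optimal.

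**Corollary 5.4.** *In the setting of Theorem 5.2, let $r=1+\mathbb E\operatorname{rank}_\epsilon(X^{(n\times n)})$. Then*
$$
\operatorname{rank}_{\epsilon+\tau,\delta}(f)\le\frac{Cr}{\tau^3}\log\Big(3+\frac nr\Big)\qquad\text{for }\ \delta=\frac{Cr}{\tau^3n}.
$$

*Proof.* By (5.1), $\rho=Cr/\tau$ is admissible at tolerance $\epsilon+\tau/3$. Markov's inequality gives $\mathbb P(|h_1+h_2|>\tau/3)\le36\rho/(n\tau^2)$. Let $Q$ have $d$ rows and independent Gaussian entries of mean zero and variance $1/d$. For fixed $u$ and $v$, the usual Johnson–Lindenstrauss estimate gives
$$
\mathbb P\big(|(Qu)^TQv-u^Tv|>\tau/3\big)\le4\exp(-cd\tau^2/\rho).
$$
Choose $d$ of order $\rho\tau^{-2}\log(3+n/r)$ so that this is at most $r/n$. By Fubini's theorem, some fixed $Q$ obeys the same bound over $\alpha$ and $\beta$. Use the features $Qu$ and $Qv$. ∎

### 5.2. Exchangeable families of matrices

Udell and Townsend suggest that their theorem extends to noisy models under further smoothness assumptions. The next result shows that the size of the noise alone decides whether sublinear rank is possible. Let $\xi'$ be an independent copy of $\xi$, and put
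$$
\epsilon_*=\tfrac12\operatorname{ess\,sup}|f(\alpha,\beta,\xi)-f(\alpha,\beta,\xi')| .
$$

**Corollary 5.5.** *Let $|f|\le1$. Then $\mathbb E\operatorname{rank}_\epsilon(X^{(n\times n)})$ is $o(n)$ for $\epsilon>\epsilon_*$, and is of order $n$ for $0\le\epsilon<\epsilon_*$. In particular, every bounded measurable model without noise has expected $\epsilon$-rank $o(n)$ for all $\epsilon>0$.*

*Proof.* Let $f_0(\alpha,\beta)$ be the midpoint of the essential infimum and supremum of $f(\alpha,\beta,\cdot)$, so that $|f-f_0|\le\epsilon_*$. Given $\theta>0$, choose a finite linear combination $g$ of indicators of product sets with $\mathbb E(f_0-g)^2\le\theta^2$. It is an inner product of bounded features. For large $n$, Lemma 5.3 with $\rho=\theta n$ and $z=f_0-g$ gives $\rho_{n,n}(\epsilon_*)\le4\theta n$. Hence $\rho_{n,n}(\epsilon_*)=o(n)$, and (5.2) proves the first claim.

Now let $\epsilon<\epsilon'<\epsilon_*$, and let $\rho$ be admissible at tolerance $\epsilon'$. Evaluate its decomposition at $\xi$ and at $\xi'$, and subtract. The term $u^Tv$ cancels, so
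$$
\big\|\big(|f(\alpha,\beta,\xi)-f(\alpha,\beta,\xi')|-2\epsilon'\big)_+\big\|_{L^2}\le4\sqrt{\rho/n}.
$$
The left side is positive and does not depend on $n$. The second claim follows from (5.1). ∎

## 6. An example at the critical tolerance

Corollary 5.5 leaves out the case $\epsilon=\epsilon_*$. This case is natural when data carry a known rounding error and are approximated to the same precision. Corollary 4.2 applies to it, because that result does not change the tolerance.

**Proposition 6.1.** *Let $f=f_0(\alpha,\beta)+\xi$, where $|f_0|\le1$ and $\xi$ is uniform on $[-\epsilon,\epsilon]$ with $\epsilon>0$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the integral operator with kernel $f_0$, and let $k>0$. Then $\operatorname{rank}_\epsilon(X^{(m\times n)})=\mathcal O(\log^k(m+n))$ almost surely if and only if $s_j=\mathcal O(\exp(-aj^{1/k}))$ for some $a>0$.*

*Proof.* For any $g(\alpha,\beta)$,
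$$
\mathbb P(|f-g|>\epsilon)=\mathbb E\min\Big(1,\frac{|f_0-g|}{2\epsilon}\Big). \tag{6.1}
$$
If the singular values decay as stated, let $g$ be a truncated singular value expansion of $f_0$. Then (6.1) gives $\operatorname{rank}_{\epsilon,\delta}(f)=\mathcal O(\log^k(1/\delta))$, and Corollary 4.2 applies.

Conversely, for small $\delta$, Corollary 4.2 provides $g$ of rank $r=\mathcal O(\log^k(1/\delta))$ for which (6.1) is at most $\delta$. So $|f_0-g|\le2\epsilon\sqrt\delta$ except with probability $\sqrt\delta$. Let $F$ be a $q\times q$ sample of $f_0$, where $q=\lfloor\delta^{-1/4}/2\rfloor$. With probability at least $3/4$, no entry is exceptional, and then $s_{r+1}(F/q)\le2\epsilon\sqrt\delta$.

The second moment operator of a random vector of norm at most one differs from its average over $q$ samples by at most $q^{-1/2}$ in expected Hilbert–Schmidt norm. Apply this to the rows and then to the columns. Weyl's inequality gives $\mathbb E|s_{r+1}(F/q)^2-s_{r+1}^2|\le2q^{-1/2}$. This difference is therefore at most $8q^{-1/2}$ with probability at least $3/4$. Some sample has both properties, so
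$$
s_{r+1}^2\le4\epsilon^2\delta+8q^{-1/2}=\mathcal O(\delta^{1/8}).
$$
Since this holds for all small $\delta$, the stated decay follows. ∎

## Conclusion

We asked whether a large sample can be approximately low rank when its population is not. It is very unlikely to be. A model is of log-rank exactly when polylogarithmically many features in $1/\delta$ predict all but a fraction $\delta$ of its entries. At every growth rate, the $\epsilon$-rank of a bounded model is accounted for, up to logarithms and a small change of tolerance, by an inner product model together with errors that are small in each row or in each column.

Two quantitative questions remain open. We do not know whether $r^4$ can be replaced by $r$ in Theorem 4.1, or whether the second logarithm in (5.2) is needed.

## References

1. S. Aaronson, R. Impagliazzo, and D. Moshkovitz, *AM with multiple Merlins*, Proc. CCC, 2014.
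2. D. J. Aldous, *Representations for partially exchangeable arrays of random variables*, J. Multivariate Anal., 11 (1981).
3. N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput., 18 (2009).
4. N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, *Random sampling and approximation of MAX-CSPs*, J. Comput. System Sci., 67 (2003).
5. N. Alon and B. Klartag, *Optimal compression of approximate inner products and dimension reduction*, Proc. FOCS, 2017.
6. N. Alon, T. Lee, A. Shraibman, and S. Vempala, *The approximate rank of a matrix and its algorithmic applications*, Proc. STOC, 2013.
7. M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang, *Testing matrix rank, optimally*, Proc. SODA, 2019.
8. B. Barak, M. Hardt, T. Holenstein, and D. Steurer, *Subsampling mathematical relaxations and average-case complexity*, Proc. SODA, 2011.
9. S. Boucheron, O. Bousquet, and G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat., 9 (2005).
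10. S. Budzinskiy, *When big data actually are low-rank, or entrywise approximation of certain function-generated matrices*, arXiv:2407.03250.
11. S. Chatterjee, *Matrix estimation by universal singular value thresholding*, Ann. Statist., 43 (2015).
12. B. Gärtner and E. Welzl, *A simple sampling lemma: analysis and applications in geometric optimization*, Discrete Comput. Geom., 25 (2001).
13. P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning, 18 (1995).
14. O. Goldreich, S. Goldwasser, and D. Ron, *Property testing and its connection to learning and approximation*, J. ACM, 45 (1998).
15. R. Krauthgamer and O. Sasson, *Property testing of data dimensionality*, Proc. SODA, 2003.
16. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
17. T. Lee and A. Shraibman, *An approximation algorithm for approximation rank*, Proc. CCC, 2009.
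18. N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, *Complexity measures of sign matrices*, Combinatorica, 27 (2007).
19. M. Rudelson and R. Vershynin, *Sampling from large matrices: an approach through geometric functional analysis*, J. ACM, 54 (2007).
20. N. Srebro, N. Alon, and T. Jaakkola, *Generalization error bounds for collaborative prediction with low-rank matrices*, Proc. NIPS, 2004.
21. M. Talagrand, *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS, 81 (1995).
22. M. Udell and A. Townsend, *Why are big data matrices approximately low rank?*, SIAM J. Math. Data Sci., 1 (2019); arXiv:1705.07474.
23. H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968).
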